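# How much does a student lose by learning from the wrong teacher?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a perceptron that uses the optimal on-line algorithm for a teacher of dilution $m$ while the examples are labelled by a teacher of dilution $n$. Neirotti found that perfect learning is a fixed point of the dynamics when $m/n$ is an odd square, and proposed an approximation for the residual error in the other cases. We prove that, for all sufficiently large $m$, this fixed point is reached from zero overlap, and we compute the delay caused by the mismatch. We also obtain the asymptotics of the residual error as $m\to\infty$, with $n$ allowed to depend arbitrarily on $m$. There is a transition at $\cos^n(\pi\sqrt{m/n})=-1/2$. Beyond it the error is of order $\sqrt{\ln m/m}$, with an explicit constant, and exceeds the earlier approximation by an unbounded factor. The largest error over all diluted teachers is asymptotic to $\pi^{-2}\sqrt{3\ln m/m}$.

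## I. Introduction

The perceptron is one of the few learning machines for which the best Hebbian on-line algorithm can be written down [1, 2]. That algorithm depends on the distribution of the teacher's post-synaptic field, which the student may not know. In this article we compute the cost of assuming the wrong distribution within the family of diluted teachers.

The inputs $\mathbf S$ are uniform on $\{\pm1\}^N$. A teacher $\mathbf B$ of odd dilution $n$ (called $m_{\mathbf B}$ in [3]) has field $b=n^{-1/2}\sum_{i\le n}S_i$ and gives the label $\sigma_{\mathbf B}=\operatorname{sgn}b$. Dilution $\infty$ means that $b$ is a standard Normal variable. For a student $\mathbf J$, let $R$ be its normalized overlap with $\mathbf B$, let $Q=|\mathbf J|^2/N$, and let $\phi=\sigma_{\mathbf B}\mathbf J\cdot\mathbf S/|\mathbf J|$. As $N\to\infty$,
$$\phi=R|b|+\sqrt{1-R^2}\,Z,$$
where $Z$ always denotes an independent standard Normal variable. The optimal algorithm for dilution $m$ is [2, 3]
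$$\mathbf J_{\rm new}=\mathbf J_{\rm old}+\frac{\sqrt Q}{R}\,\Upsilon\,\frac{\sigma_{\mathbf B}\mathbf S}{\sqrt N},\qquad \Upsilon=\langle|b|\rangle_{b|\phi,m}-R\phi ,\tag{1}$$
where the conditional mean is computed as if the dilution were $m$. After $\alpha N$ examples from the true teacher, the overlap obeys [3]
$$\frac{dR^2}{d\alpha}=D(R)\equiv2\langle\Upsilon\,(|b|-R\phi)\rangle-\langle\Upsilon^2\rangle,\qquad R(0)=0.\tag{2}$$
Our theorems concern this equation, which Appendix E links to finite networks. As in [3], the residual error is $e_g^\star=\pi^{-1}\arccos R^\star$, where $R^\star=\lim_{\alpha\to\infty}R(\alpha)$.

The closest earlier work is Neirotti's [3]. He showed that $R=1$ is a fixed point of (2) when $m=(2q+1)^2n$ for an integer $q$, and not otherwise. He supported convergence to it by simulations with $n=1$. For the other pairs he estimated $e_g^\star$ by assuming that the Gaussian components of the student's model barely overlap. He later designed a different, parallel algorithm [4]. The robustness of the $m=\infty$ algorithm was observed numerically for other fields in [5], and wrong priors in Gaussian channels are studied in [6, 7]. We know of no earlier proof of global convergence for the mismatched equation (2), nor of any controlled asymptotics for $e_g^\star$.

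## II. Analytical results

We first express (2) through a scalar estimation problem. Define
$$\tau=m\,\frac{1-R^2}{R^2},\qquad W=\sqrt m\,b,\qquad a=\sqrt{m/n}.$$
Let $V$ be a sum of $m$ independent signs, and let $\eta(x)$ be the conditional mean of $|V|$ given $|V|+\sqrt\tau Z=x$. Completing the square in (2) and using $\langle(|b|-R\phi)^2\rangle=1-R^2$ gives
$$D=\frac{R^2\tau-M(\tau)}m\equiv\frac{\tau^2}{m}\,G(\tau),\qquad M(\tau)=\left\langle\left[\eta(|W|+\sqrt\tau Z)-|W|\right]^2\right\rangle .\tag{3}$$

By Hölder's inequality $1/\sqrt3\le\langle|b|\rangle\le1$ for every dilution, so $D(0)>0$. Also, $D$ is smooth on $(0,1)$ and $D\le1-R^2$. Hence $\tau$ decreases from $\infty$ to
$$\tau^\star=\sup\{\tau>0:G(\tau)\le0\},\qquad e_g^\star=\frac1\pi\arctan\sqrt{\tau^\star/m},\tag{4}$$
with $\sup\emptyset=0$.

The results involve the following quantities. Let $k$ be the odd integer closest to $a$, and put
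$$\delta=a-k,\qquad \omega_j=\langle\cos\pi jW\rangle,\qquad\chi=-\omega_1 .$$
For finite $n$ we have $\omega_j=\cos^n(\pi ja)$ and $\chi=\cos^n(\pi\delta)$. Thus $\chi$ measures how well the values of the teacher's field fit those expected by the student. With $z=e^{-\pi^2\tau}$, define
$$\Lambda(\tau)=\sum_{j\ge1}\frac{z^j+\omega_jz^{j(j+1)/2}\left[j+1-(j-1)z^j\right]}{(1-z^j)^2}=\frac{(1-2\chi)z}{(1-z)^2}+z^2+O(z^3).\tag{5}$$
Finally, with $\bar n=\min(n,m)$, define
$$T=\min(T_1,T_2),\qquad T_1=\ln(m^2n),\qquad T_2=\tfrac14\left[\ln\bar n+\sqrt{\ln^2\bar n+4\pi^2a^2}\right].\tag{6}$$

**Theorem 1 (perfect learning).** *There is an absolute constant $m_0$ such that, for all odd $m\ge m_0$ and all odd $n$,*
$$e_g^\star=0\iff m=(2q+1)^2n\ \text{ for an integer }q.$$
*In that case $1-R^2\sim e^{-(\alpha-\alpha_0)}$ as $\alpha\to\infty$, with a finite delay $\alpha_0$. For fixed $n$ and $q\to\infty$,*
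$$\alpha_0\sim\frac{3\pi^2}8\,\frac{n\,m^2}{\ln m}.\tag{7}$$
*The algorithm with $m=\infty$ has $e_g^\star=0$ for every odd $n$.*

**Theorem 2 (residual error).** *Let $m\to\infty$ through odd integers, and let $n$, odd or infinite, depend arbitrarily on $m$.*

*(i) Always $\pi^2\tau^\star\le(1+o(1))T$. If $\limsup\chi<1/2$, then $\pi^2\tau^\star\sim T$, that is,*
$$e_g^\star\sim\frac1{\pi^2}\sqrt{\frac Tm}.\tag{8}$$

*(ii) If $\chi\to1/2$ with $2\chi-1\ge m^{-1/5}$, then $\pi^2\tau^\star=-\ln(2\chi-1)+o(1)$.*

*(iii) If $\chi\to\chi_\infty\in(1/2,1)$, then $\tau^\star$ eventually stays in a compact subset of $(0,\infty)$. Along any subsequence on which $\tau^\star$ and all the $\omega_j$ converge, the limit $\tau_\infty$ is a root of the limiting function $\Lambda$, and $\Lambda\le0$ on $[\tau_\infty,\infty)$.*

*(iv) If $\chi\to1$, then $\tau^\star=(1+o(1))\,n\delta^2$.*

The proofs rest on three lemmas, one for each stage of learning, which are derived in Appendices A–D. The positive constants $c,C$ may depend on auxiliary parameters such as $\gamma$ and $\tau_0$, but not on $m$, $n$ or $\tau$. We write $\langle f;A\rangle$ for the average of $f$ times the indicator of the event $A$.

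**Lemma 1 (early stage).** *For $m=\infty$ and every $n$, we have $D>0$ on $[0,1)$. For every $\varepsilon>0$ and all large $m$, we have $D\ge c$ whenever $\tau\ge\varepsilon m$.*

**Lemma 2 (intermediate stage).** *(a) As $m\to\infty$, $G+2\pi^2\Lambda\to0$, uniformly in $n$ and on compact sets of $\tau\in(0,\infty)$.*

*(b) For each $\gamma\in(0,1/4)$ there are $\tau_1,\varepsilon>0$ such that, for large $m$ and $\tau_1\le\tau\le\varepsilon m$,*
$$G=-2\pi^2\Lambda+O(zm^{-2/5})+\Gamma,\tag{9}$$
*where*
$$c\left[\frac1{m^2n}+\frac{e^{-(1+\gamma)a^2/4\tau}}{\tau\sqrt{\bar n}}\right]\le\Gamma\le C\left[\frac1{m^2n}+\frac{e^{-(1-\gamma)a^2/4\tau}}{\sqrt{\bar n}}\right].\tag{10}$$
*If $n$ is fixed and finite, then $\Gamma\sim4/(3m^2n)$ uniformly for $\tau_1\le\tau\le\ln^2m$.*

**Lemma 3 (late stage).** *Let $\chi>1/2$, $\tau\le1$ and $m$ be large. Put $U=\delta\sum_{i\le n}S_i$, $\Delta=n\delta^2$ and $A=\{|U|\le2/5,\ |W|\le m/2\}$. Then*
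$$|\sqrt M-\sqrt\Delta|\le C(e^{-1/(40\tau)}+\Delta),\qquad\sqrt M\ge\langle U^2;A\rangle^{1/2}-Ce^{-1/(40\tau)}.\tag{11}$$

*Proof of Theorem 2.* By Lemma 1 we need only consider $\tau\le\varepsilon m$.

(i) The number $T_2$ solves
$$T_2=\tfrac12\ln\bar n+\frac{\pi^2a^2}{4T_2}.$$
Considering $a\ge\ln m$ and $a<\ln m$ separately gives $T\ge(\frac12-o(1))\ln m$. Considering $n\le m$ and $n>m$ gives $T\le3\ln m$ for large $m$.

If $\pi^2\tau\ge(1+2\gamma)T$, then (10) gives $\Gamma\ge ce^{-T}/\tau$. Therefore $z/\Gamma\le C\tau e^{T-\pi^2\tau}\to0$ uniformly. Since $\Lambda=O(z)$, we get $G>0$.

At $\pi^2\tau=(1-2\gamma)T$, on the other hand, (10) gives $\Gamma\le Ce^{-T}=o(z)$. Hence $G=-2\pi^2z\,[1-2\chi+o(1)]$, which is negative when $\limsup\chi<1/2$. Letting $\gamma\to0$ proves (i).

(ii) Put $t=2\chi-1$. Equations (5) and (9) give
$$G=2\pi^2z\left[t-z+O(tz+z^2+m^{-2/5})\right]+\Gamma .$$
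This is positive for $z\le(1-\gamma)t$. Since $\bar n^{-1/2}=\max(a,1)/\sqrt m$, (10) implies $\Gamma\le C\sqrt{\tau/m}$. At $z=(1+\gamma)t$ we therefore have $G\le-ct^2+C\sqrt{\ln m/m}<0$. Again let $\gamma\to0$.

In cases (iii) and (iv), equations (5) and (9) provide a constant $\tau_2$ such that $G>0$ for $\tau\ge\tau_2$. Moreover $n$ is finite and $|\delta|<1/3$, so $\Delta$ is within constant factors of $-\ln\chi$.

(iii) Every subsequence has a further one along which $U$ converges in law. The limit is either a nondegenerate Normal variable or $\delta\sum_{i\le n}S_i$ with $n$ fixed and $0<|\delta|\le1/3$. Both laws give positive mass to $0<|U|<2/5$, so $\liminf\langle U^2;A\rangle>0$. By (11), $M>\tau$ at some small fixed $\tau$, and thus $\tau^\star$ is bounded away from zero. The remaining claims follow from Lemma 2(a), because $G(\tau^\star)=0$ and $G>0$ beyond $\tau^\star$.

(iv) Here $\Delta\to0$ and $\omega_j\to(-1)^j$. The limiting $\Lambda$ is strictly negative, by (B5). Lemma 2(a) then shows that, for every fixed $\tau_0>0$, eventually $G>0$ on $[\tau_0,\infty)$.

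Choose $\tau_0$ so that $Ce^{-1/(40\tau)}\le\gamma\sqrt\tau$ for $\tau\le\tau_0$. In this range, for large $m$, we have $R\ge1-\gamma$ and $|\sqrt M-\sqrt\Delta|\le\gamma(\sqrt\tau+\sqrt\Delta)$. The sign of $G$ is that of $R\sqrt\tau-\sqrt M$, so
$$G>0\ \text{ if }\ \sqrt\tau>\frac{1+\gamma}{1-2\gamma}\sqrt\Delta,\qquad G<0\ \text{ if }\ \sqrt\tau<\frac{1-\gamma}{1+\gamma}\sqrt\Delta .$$
This proves (iv). In particular, $\tau^\star=0$ for large $m$ when $\delta=0$. ∎

*Proof of Theorem 1.* Necessity is the observation of [3]. The event $|W|=a$ has positive probability, and on it $\eta$ tends to a point of $\{1,3,\dots,m\}$ as $\tau\to0$. Unless $a$ is an odd integer, $M$ stays bounded away from zero, and so $\tau^\star>0$.

If sufficiency failed for arbitrarily large $m$, there would be a sequence with $\delta=0$ and $\tau^\star>0$, contrary to Theorem 2(iv). The statement for $m=\infty$ follows from Lemma 1.

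Now let $\delta=0$. The delay is
$$\alpha_0=\lim_{\alpha\to\infty}\left[\alpha+\ln(1-R^2)\right]=\int_0^1\left[\frac1D-\frac1{1-R^2}\right]dR^2 .$$
The range $\tau\ge\varepsilon m$ contributes $O(1)$ by Lemma 1. So does $\tau\le\tau_0$, for small fixed $\tau_0$, because $M\le Ce^{-1/(20\tau)}$. Consequently $\alpha_0$ is finite and
$$\alpha_0=\int_{\tau_0}^{\varepsilon m}\frac{R^4\,d\tau}{\tau^2G}+O(\ln m).$$

Fix $n$ and a small $t>0$, and put $\tau_c=2\pi^{-2}\ln m$. Lemma 2 with $\gamma=1/8$, together with (B5), gives $G\ge c[z+1/(m^2n)]$ on the whole interval. We split the integral into four parts.

- The range $\tau\le(1-t)\tau_c$ contributes $O(m^{2-2t})$.
- The range $|\tau-\tau_c|\le t\tau_c$ contributes $O(tnm^2/\tau_c)$.
- The range $\tau\ge\ln^2m$ contributes $O(nm^2/\ln^2m)$.
- On the remaining range $G\sim4/(3m^2n)$ and $R\to1$, so the contribution is asymptotic to $3nm^2/[4(1+t)\tau_c]$.

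Letting $t\to0$ gives (7). ∎

## III. Comparison with the earlier estimate

In our variables, the approximation of [3] reads
$$\tau^\star\approx\langle\operatorname{dist}(W,2\mathbb Z+1)^2\rangle\le1.\tag{12}$$
When $\chi\to1$, this average is $\Delta+O(\Delta^2)$, because $\langle U^4\rangle\le3\Delta^2$. Theorem 2(iv) therefore proves (12) in that limit. When $\limsup\chi<1/2$, however, $\tau^\star$ diverges, and (12) underestimates $e_g^\star$ by a factor of order at least $\sqrt{\ln m}$. In this phase (8) gives the following values.

| Teacher | $\lim\ \pi^4\,m\,e_g^{\star2}/\ln m$ |
|---|---|
| $n$ fixed and finite | $2$ |
| $n=m^{p+o(1)}$, $0<p<1$ | $2+p$ |
| $\sqrt{m/n}\sim t\ln m$, $t>0$ | $\min\{3,\ (1+\sqrt{1+4\pi^2t^2})/4\}$ |
| $n\gg m/\ln^2m$, including $n=\infty$ | $1/2$ |

This phase is the more common one. For fixed $n$, the numbers $\sqrt{m/n}$ are equidistributed modulo 2. Thus $\chi<1/2$ for a fraction $1-\pi^{-1}\arccos(2^{-1/n})\ge2/3$ of the odd integers $m$.

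To find the worst teacher, take the odd $n$ closest to $m/(2\lceil\ln^2m\rceil)^2$. Then $a$ is within $o(1)$ of an even integer, so $\chi<0$, and $T\sim3\ln m$. Combining this with the upper bound in Theorem 2(i),
$$\sup_ne_g^\star\sim\frac1{\pi^2}\sqrt{\frac{3\ln m}m}.$$

Finally, Theorem 1 cannot be deduced from the fixed point condition alone. Take $m=j^2+(j+1)^2$, and insert in (2) a field with $\sqrt m|b|$ equal to $1$ or $2j+1$ with equal probability. This is not a diluted teacher, but $\langle b^2\rangle=1$ and $R=1$ is a fixed point. By the continuity argument of Appendix A, as $j\to\infty$ the drift tends to (A1) with $|b|\in\{0,\sqrt2\}$. In the notation of that equation, this is $\frac12s^4L'(0)+O(e^{-c/s^2})$, which is negative for small $s$. For large $j$ the student therefore stops at an error bounded away from zero.

## IV. Conclusions

The residual error results from a competition between two terms of the drift. The term $\Gamma$ always helps the student, but it is small. The term $-2\pi^2\Lambda$ comes from the discreteness of the assumed field, and it opposes learning at large $\tau$ when $\chi<1/2$. The student then stops while the Gaussian components of its model still overlap strongly, which is why (12) fails. When $m/n$ is an odd square and $m$ is large, the student attains the decay $1-R^2\propto e^{-\alpha}$, the fastest allowed by (3), but only after a delay, given by (7) for fixed $n$.

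Three points remain open. We have not computed $m_0$, so Theorem 1 leaves finitely many pairs $m=(2q+1)^2n$ undecided. We have not proved that the root in Theorem 2(iii) is unique. For sequences with $\chi\to1/2$ not covered by Theorem 2(ii), we have only the upper bound of Theorem 2(i).

## Appendix A: Derivation of Lemma 1

Let $\Phi$ be the standard Normal distribution function and $\lambda=\Phi'/\Phi$, so that $\lambda'=-\lambda(x+\lambda)$. We use Sampford's inequalities $-1<\lambda'<0$ and $\lambda''>0$ [8]. Put
$$s=\sqrt{1-R^2},\qquad\beta=R^2/s,\qquad L(\mu)=\langle\lambda(\mu+RZ)\rangle .$$
For $m=\infty$ we have $\Upsilon=s\lambda(\beta|b|+RZ)$. Gaussian integration by parts gives $\langle Z\lambda\rangle=RL'$ and $\langle\lambda^2\rangle=-(1+R^2)L'-\mu L$. Substituting in (2),
$$D=\left\langle s(1+s^2)\,|b|\,L(\beta|b|)+s^4L'(\beta|b|)\right\rangle .\tag{A1}$$
If $n=\infty$ the algorithm is matched, and $D=\langle\Upsilon^2\rangle>0$. Let $n$ be finite.

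Since $-\ln\Phi(Z)$ is a unit exponential variable, the strict Cauchy–Schwarz inequality gives
$$c_0\equiv\langle\lambda(Z)\rangle=\operatorname{Cov}(Z,\ln\Phi(Z))<1.$$
For $\mu\ge0$, monotonicity and convexity of $\lambda$ give $L(\mu)\le L(0)\le c_0$. Because $\lambda$ decreases and $x+\lambda$ increases, Chebyshev's association inequality gives
$$-L'(\mu)\le L(\mu)[\mu+L(\mu)]\le(\mu+c_0)L(\mu).\tag{A2}$$

Let $\nu$ be the law of $|b|$ reweighted by $L(\beta|b|)$, and let $\bar y$ be its mean. By (A1) and (A2), $D>0$ as soon as
$$\bar y>\frac{c_0s^3}{1+s^4}.\tag{A3}$$

The law $\nu$ is decreasing on the positive odd multiples of $h=n^{-1/2}$. At $y=jh$, the ratio of consecutive binomial weights is $(n-j)/(n+j+2)\ge1-2h(y+h)$. Combining this with (A2),
$$1-\frac{\nu(y+2h)}{\nu(y)}\le2h\left[(1+\beta^2)(y+h)+\beta c_0\right].$$
Multiply by $\nu(y)$, sum over $y$, and use $h\le\bar y$. The result is
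$$\nu(h)\le2h\left[2(1+\beta^2)\bar y+\beta c_0\right].$$

Now spread each atom of $\nu$ uniformly over $[y-h,y+h]$. This preserves the mean and produces a density on $[0,\infty)$ bounded by $\nu(h)/2h$. Hence $\bar y\ge h/\nu(h)$, and so
$$1\le4(1+\beta^2)\bar y^2+2\beta c_0\bar y .$$
If (A3) failed, then with $r=s^2/(1+s^4)\le1/2$ we would obtain
$$1\le c_0^2\left[4r(1-r)s^2+2rR^2\right]\le c_0^2<1 .$$
Thus $D>0$ for $m=\infty$.

For general $m$, let $b_m$ be the field of dilution $m$. Then
$$\langle|b|\rangle_{b|\phi,m}=\frac{\langle|b_m|e^{t|b_m|-ub_m^2/2}\rangle}{\langle e^{t|b_m|-ub_m^2/2}\rangle},\qquad t=\frac{R\phi}{s^2},\quad u=\frac{R^2}{s^2}.$$
This ratio increases in $t$ and decreases in $u$. At $u=0$ it is the derivative of the convex function $\ln\langle e^{t|b_m|}\rangle$, which lies between $0$ and $\ln2+t^2/2$ for $t\ge0$. The ratio is therefore at most $C(1+|t|)$.

The central limit theorem and the uniform sub-Gaussian tails of the fields now show that $D$ is jointly continuous in $(m,n,R)$ for $R<1$, including at $m=\infty$ and $n=\infty$. The set $\{1,3,\dots,\infty\}\times[0,(1+\varepsilon)^{-1/2}]$ of pairs $(n,R)$ is compact, and the second assertion follows. ∎

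## Appendix B: The lattice and bulk terms of (9)

We first treat the estimation problem without absolute values. Throughout, $0<\tau_0\le\tau\le m$ with $\tau_0$ fixed, and *negligible* means $O(m^{-10})$.

Let $g_\tau$ be the centred Normal density of variance $\tau$, and let $p(v)=\Pr(V=v)$. Put
$$q_0(x)=\sum_vp(v)g_\tau(x-v),\qquad\eta_0=x+\tau(\ln q_0)',\qquad X=W+\sqrt\tau Z .$$
Thus $\eta_0$ is the posterior mean of $V$. Define $G_0$ as in (3), with $M$ replaced by $M_0=\langle[\eta_0(X)-W]^2\rangle$, and write
$$w[f]=2(\ln f)''+[(\ln f)']^2 .$$
Gaussian integration by parts gives Stein's risk formula [9], $M_0=\tau+\tau^2\langle w[q_0](X)\rangle$. Since $\langle X^2\rangle=m+\tau$,
$$G_0=\langle w[g_{m+\tau}](X)-w[q_0](X)\rangle .$$
We shall prove that
$$G_0=-2\pi^2\Lambda+\frac{4R^{10}}{3m^2n}+O(m^{-3}+zm^{-2/5}).\tag{B1}$$

*Truncation.* Let $\ell=\sqrt m\ln m$. Then $\Pr(|X|>\ell)\le2e^{-(\ln m)^2/4}$. All the integrands below are bounded by polynomials in $m$ and $X$, so we may impose or remove the condition $|X|\le\ell$ at negligible cost.

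Let $H_4(x)=x^4-6x^2+3$. Stirling's series provides a polynomial
$$P=1-\frac{H_4}{12m}+\frac{P_2}{m^2},$$
where $P_2$ has bounded degree and coefficients, such that $\tilde p(v)=2g_m(v)P(v/\sqrt m)$ equals $p(v)[1+O(m^{-20})]$ for odd $|v|\le\sqrt m\ln^2m$. Outside this range, $p$ and $|\tilde p|$ have total mass at most $e^{-(\ln m)^4/3}$. In comparison, $q_0(x)\ge e^{-(\ln m)^2}$ for $|x|\le\ell$, as the nearest lattice point shows. Replacing $p$ by $\tilde p$ therefore changes $w[q_0]$ negligibly on $|x|\le\ell$.

*Poisson summation.* Put $\kappa=R^2\tau$ and $\bar P(y)=\langle P(y+\sqrt{1-R^2}Z)\rangle$. We have $g_m(v)g_\tau(x-v)=g_{m+\tau}(x)g_\kappa(v-R^2x)$. Summing over odd $v$ turns $q_0$ into $g_{m+\tau}u$, where
$$u(x)=\sum_{j\in\mathbb Z}(-1)^je^{-\pi^2j^2\kappa/2}\,e^{i\pi jR^2x}\,\bar P\!\left(\frac{R^2x+i\pi j\kappa}{\sqrt m}\right).\tag{B2}$$

*The term $j=0$.* With $\xi=x/\sqrt{m+\tau}$, this term is $u_0=1-R^4H_4(\xi)/(12m)$, plus $m^{-2}$ times a polynomial with bounded coefficients. Since $H_4''-\xi H_4'=-4H_4$,
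$$w[g_{m+\tau}u_0]-w[g_{m+\tau}]=\frac{2R^6}{3m^2}H_4(\xi)+O\!\left(m^{-3}(1+|\xi|)^C\right).$$
At $x=X$ we have $\langle H_4(\xi)\rangle=-2R^4/n$, which gives the second term of (B1). If $\tau\ge10\ln m$, the terms $j\ne0$, their first two derivatives and $\Lambda$ are all negligible, and (B1) follows.

*The terms $j\neq0$.* Suppose $\tau\le10\ln m$, and introduce
$$\vartheta(x)=2\sum_{v\ \rm odd}g_\tau(x-v)=\sum_{j\in\mathbb Z}(-1)^jz^{j^2/2}e^{i\pi jx}\ge c .$$
Write $u=u_0(1+f)$, $\vartheta=1+f_0$ and $\varrho=[\ln(g_{m+\tau}u_0)]'$. On $|x|\le\ell$, termwise comparison with (B2) gives, for derivatives of order $r=0,1,2$,
$$f_0^{(r)}=O(\sqrt z),\qquad(f-f_0)^{(r)}=O(\sqrt z\,m^{-2/5}),\qquad\varrho=O(m^{-2/5}).$$
The difference $w[1+f]-2f''$ is smooth in $(f,f',f'')$ and vanishes to second order at the origin. Therefore
$$w[g_{m+\tau}u]-w[g_{m+\tau}u_0]-w[\vartheta]=2f''+2\varrho f'-2f_0''+O(zm^{-2/5}).\tag{B3}$$

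The modes $|j|\ge2$ on the right contribute $O(z^2m^{-2/5})$. For $j=\pm1$, expand $1/u_0$ in a finite geometric series. Up to a negligible error, these modes give
$$\sqrt z\,\operatorname{Re}\left[e^{i\pi R^2x}\Pi(x/\sqrt m)-4\pi^2e^{i\pi x}\right],$$
where $\Pi$ is a polynomial of bounded degree and the coefficients of $\Pi-4\pi^2$ are $O(m^{-2/5})$. Gaussian integration yields
$$\left\langle e^{i\pi R^2X}\Pi\!\left(\tfrac X{\sqrt m}\right)\right\rangle=z^{R^4/2}\left\langle e^{i\pi R^2W}\Pi\!\left(\tfrac{X+i\pi R^2\tau}{\sqrt m}\right)\right\rangle=\sqrt z\left[4\pi^2\omega_1+O(m^{-2/5})\right],$$
where we used $(1-R^2)\langle|W|\rangle\le\tau/\sqrt m$. Since $\langle e^{i\pi X}\rangle=\sqrt z\,\omega_1$, the average of (B3) is $O(zm^{-2/5})$ plus a negligible term.

It remains to compute $\langle w[\vartheta](X)\rangle$. Jacobi's triple product gives
$$\ln\vartheta(x)=-\sum_{j\ge1}\frac{z^j+2z^{j/2}\cos\pi jx}{j(1-z^j)} .$$
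Both $\vartheta$ and the density of $X$ solve the heat equation, and $\langle\cos\pi jX\rangle=\omega_jz^{j^2/2}$. Hence
$$\langle w[\vartheta](X)\rangle=2\frac d{d\tau}\langle\ln\vartheta(X)\rangle=2\pi^2\Lambda,\tag{B4}$$
which completes the proof of (B1).

Identity (B4) holds for any law of $W$. Take $W=1$, for which $\omega_j=(-1)^j$ and $X$ modulo 2 has density $\vartheta/2$. Then
$$2\pi^2\Lambda=-\frac12\int_{-1}^1\frac{\vartheta'^2}{\vartheta}\,dx<0 .\tag{B5}$$

## Appendix C: The boundary term and derivation of Lemma 2

We now estimate $G-G_0$. Let $P_-(\xi)$ be the posterior probability of $V<0$ given $V+\sqrt\tau Z=\sqrt\tau\xi$. Put
$$e(\xi)=\frac{\eta(\sqrt\tau\xi)}{\sqrt\tau},\qquad d(\xi)=\frac{(\eta-\eta_0)(\sqrt\tau\xi)}{\sqrt\tau}=P_-(\xi)\,[e(\xi)+e(-\xi)].$$
Since $\eta_0$ is odd, $M_0$ is unchanged when $W$ is replaced by $|W|$. Therefore
$$\tau(G-G_0)=\left\langle\psi\!\left(\frac{|W|}{\sqrt\tau}\right)\right\rangle,\qquad\psi(\zeta)=\big\langle d(\xi)\,[2\zeta-2e(\xi)+d(\xi)]\big\rangle_{\xi=\zeta+Z}.\tag{C1}$$
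At negligible cost we restrict to $\zeta\le\ell/(2\sqrt\tau)$ and $|\xi|\le\ell/\sqrt\tau$, and we keep the name $\psi$ for the restricted average. We take $\tau_0\le\tau\le\varepsilon m$, with $\varepsilon$ small enough that $R^2\ge1-\gamma/2$.

In the posterior sums over either sign of $v$, the terms with $|v|>\sqrt m\ln^2m$ are negligible relative to the term $v=\pm1$ of that sign. The other weights are, up to a uniform factor $1+o(1)$, proportional to $e^{-(t-R\xi)^2/2}$, where $t=v/\sqrt\kappa$ runs over a lattice of mesh $2/\sqrt\kappa$. We compare these sums with integrals, using the monotonicity of $e$ when $\xi<0$. With $\xi_+=\max(\xi,0)$, this gives three estimates.

1. We have $e(\xi)=(1+o(1))R^2\xi_++O(1)$ and $P_-(\xi)\le C\exp(-R^2\xi_+^2/2)$.
2. If $\tau\ge8$ and $\xi\ge0$, then $P_-(\xi)\ge c\exp[-(\xi+1)^2/2]$. Here only the points $t\in[-1,0)$ are needed.
3. As $\tau\to\infty$ and $\tau/m\to0$, we have $e\to\xi+\lambda(\xi)$ and $P_-\to\Phi(-\xi)$ locally uniformly. Hence $d\to\lambda$.

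*Upper bound.* By the first estimate, the integrand of $\psi$ is at most $C(1+\zeta+|\xi|)^2\exp(-R^2\xi_+^2/2)$ in modulus. Since $(\xi-\zeta)^2+\xi_+^2\ge\zeta^2/2$,
$$|\psi(\zeta)|\le Ce^{-(1-\gamma)\zeta^2/4}.\tag{C2}$$

*Lower bound for large $\zeta$.* Let $\tau\ge8$ and let $\zeta$ be large. For $\xi\le0.9\zeta$ we have $e(\xi)\le\zeta-1$, so the integrand is nonnegative. By the first two estimates, the interval $|\xi-\zeta/2|\le1$ contributes at least $ce^{-\zeta^2/4-2\zeta}$. The region $\xi>0.9\zeta$ contributes at most $C\zeta^2e^{-\zeta^2/3}$ in modulus, because $R^2\ge7/8$. Thus there is $K=K(\gamma)$ such that
$$\psi(\zeta)\ge e^{-(1+\gamma)\zeta^2/4}\qquad(\zeta\ge K).\tag{C3}$$

*Lower bound for bounded $\zeta$.* By the third estimate and dominated convergence, uniformly on $[0,K]$,
$$\psi(\zeta)\to\langle-2Z\lambda(\zeta+Z)-\lambda(\zeta+Z)^2\rangle=\zeta\,\langle\lambda(\zeta+Z)\rangle .\tag{C4}$$
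The equality follows from $\lambda^2=-\lambda'-x\lambda$ and integration by parts. The right side is the known risk reduction of Katz's estimator of a nonnegative mean [10].

For finite $n$, each atom of $|W|$ has mass at most $C/\sqrt n$, and each atom in $[0,\sqrt m]$ has mass at least $c/\sqrt n$. It follows that $\Pr(|W|\le r)\le Cr/\sqrt m$ for all $r$, and $\Pr(|W|\le r)\ge cr/\sqrt m$ for $a\le r\le\sqrt m$. Both bounds also hold for $n=\infty$.

Take $\varepsilon\le K^{-2}$ and $\zeta=|W|/\sqrt\tau$. By these bounds, either $\{\zeta\le K\}$ is empty or the conditional mean of $\zeta$ on it is at least $c$. For $\tau_1$ large and $\varepsilon$ small, (C4) therefore gives
$$\langle\psi;\zeta\le K\rangle\ge c\Pr(\zeta\le K)\qquad(\tau_1\le\tau\le\varepsilon m).$$
Together with (C3), this shows that $\langle\psi\rangle\ge c\langle e^{-(1+\gamma)W^2/4\tau}\rangle$, up to a negligible term.

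*Conclusion.* In the last average keep only $|W|=a$ if $n\le m$, and only $|W|\le1$ if $n>m$. For the upper bound, sum (C2) over the odd multiples of $a$, or integrate it if $n=\infty$. Up to negligible terms we obtain
$$G-G_0\ge\frac{c\,e^{-(1+\gamma)a^2/4\tau}}{\tau\sqrt{\bar n}}\quad(\tau\ge\tau_1),\qquad|G-G_0|\le\frac{C\,e^{-(1-\gamma)a^2/4\tau}}{\sqrt{\bar n}}\quad(\tau\ge\tau_0).\tag{C5}$$
The second bound is $O(\sqrt{\tau/m})$. With (B1), it proves Lemma 2(a).

For part (b), equation (B1) gives (9) with
$$\Gamma=\frac{4R^{10}}{3m^2n}+(G-G_0)+O(m^{-3}).$$
If $n\le c_1m$, with $c_1$ a small constant, the first term absorbs the error. If $n>c_1m$, then $a$ is bounded and $G-G_0\ge cm^{-3/2}$ absorbs it. This proves (10). For fixed finite $n$ and $\tau\le\ln^2m$, (C5) shows that $G-G_0$ is negligible, which gives the last assertion. ∎

## Appendix D: Derivation of (11)

Let $y\in\{1,3,\dots,m\}$ and $x=y+u+\sqrt\tau Z$. The posterior probability of $|V|=y+d$ is at most the square root of its ratio to that of $|V|=y$. Jensen's inequality and integration over $Z$ then give
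$$\langle[\eta(x)-y]^2\rangle_Z\le\sum_dd^2\sqrt{\frac{p(y+d)}{p(y)}}\exp\left(\frac{du}{2\tau}-\frac{d^2}{8\tau}\right),\tag{D1}$$
where $d$ is even and $y+d>0$. Since $p(v-2)/p(v)=(m+v)/(m-v+2)$, the ratio $p(y+d)/p(y)$ is always at most $m^{|d|/2}$. It is at most $3^{|d|/2}$ when $y\le m/2+1$.

For $y\le m/2+1$ and $\tau\le1$, this has two consequences.

- If $|u|\le2/5$, the exponent is at most $-d^2/(40\tau)$, so (D1) is at most $Ce^{-1/(20\tau)}$.
- If $|u|\le1$, the left side of (D1) is at most $C$. To see this, bound the posterior probabilities by 1 for $|d|<8$, and note that the exponent is at most $-d^2/(16\tau)$ for $|d|\ge8$.

Now take $y=k|\sum_{i\le n}S_i|$, so that $\big||W|-y\big|=|U|$. The first consequence gives $\langle(\eta-y)^2;A\rangle\le Ce^{-1/(20\tau)}$. The triangle inequality then proves the second bound of (11).

On $\{|U|>2/5,\ |W|\le m/2\}$, apply the second consequence with the positive odd integer closest to $|W|$. This event contributes at most $C\langle1+U^2;|U|>2/5\rangle\le C\Delta^2$ to $\langle(\eta-y)^2\rangle$.

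The remaining event $|W|>m/2$ has probability at most $2e^{-m/8}$. There are two cases.

- If $\delta\ne0$, then $|\delta|=|m-k^2n|/[n(a+k)]\ge1/(3na)$, so $\Delta\ge1/(9m)$. The event contributes $O(e^{-cm})=O(\Delta^2)$.
- If $\delta=0$, then $y=|W|\le m$ and $u=0$. By (D1), the event contributes at most
$$2e^{-m/8}e^{-1/(20\tau)}\sum_dd^2m^{|d|/4}e^{-d^2/80}\le Ce^{-1/(20\tau)},$$
because the sum is $e^{O(\ln^2m)}$.

Altogether $\langle(\eta-y)^2\rangle\le C(e^{-1/(20\tau)}+\Delta^2)$. Since $\langle U^2\rangle=\Delta$, the triangle inequality proves the first bound of (11). ∎

## Appendix E: Finite networks

For completeness we justify (2) by the standard martingale method [11], with a delocalization estimate in the spirit of [12]. Fix finite $m,n$ and $0<R_0<R^\star$. Let $\mathbf j=\mathbf J/|\mathbf J|$, let $\mathbf p$ consist of its first $n$ entries, and put $I=\sum_{i>n}j_i^4$. Suppose that initially $p_i=R_0/\sqrt n$ and $I=o(1)$. Then, as $N\to\infty$, the overlap converges in probability to the solution of (2) started at $R_0$, uniformly on bounded intervals of $\alpha$.

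To prove this, write $f=\Upsilon/R$. The update (1) is
$$\mathbf j_{\rm new}=\left[1+(2f\phi+f^2)/N\right]^{-1/2}(\mathbf j+f\sigma_{\mathbf B}\mathbf S/N).$$
Stop the process if $\mathbf p$ leaves a small neighbourhood of the predicted trajectory, or if $|\phi|>N^{1/10}$. By Hoeffding's inequality, the latter has probability $o(1)$ in $O(N)$ steps.

Before stopping, $f$ is Lipschitz in $\phi$. Flipping $S_i$ therefore shows that $\langle f\sigma_{\mathbf B}S_i\rangle=O(|j_i|)$ for $i>n$. Expanding the fourth powers gives $\langle I_{\rm new}\rangle\le(1+C/N)I+C/N^2$, so the mean of $I$ remains $o(1)$. The central limit theorem then applies to $\sum_{i>n}j_iS_i$, and the mean increment of $\mathbf p$ is $N^{-1}[\mathbf A(\mathbf p)+o(1)]$, where
$$A_i(\mathbf p)=\langle f\sigma_{\mathbf B}S_i-(f\phi+f^2/2)p_i\rangle,\qquad\phi=\sigma_{\mathbf B}\sum_{i\le n}p_iS_i+\sqrt{1-|\mathbf p|^2}\,Z .$$

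The field $\mathbf A$ is locally Lipschitz, and the martingale part has total variance $O(1/N)$. Doob's and Gronwall's inequalities give convergence to the solution of $d\mathbf p/d\alpha=\mathbf A(\mathbf p)$. By permutation symmetry this flow keeps all the $p_i$ equal, and it then reduces to (2). In particular, the stopping has probability $o(1)$. ∎
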